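# L_p-NORM LOWER BOUNDS FOR NONPARAMETRIC ESTIMATES OF VARIANCE OF REGRESSION ESTIMATE WHEN DISTRIBUTION OF REGRESSOR IS NOT KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model $Y=\mu(X)+\varepsilon$, the asymptotic variance of the Nadaraya–Watson estimate is proportional to $v=\sigma^2/\phi$, where $\sigma^2$ is the heteroskedasticity and $\phi$ is the density of $X$. Singh (1991) estimated $v$ in $L_p$-norm when $\phi$ is known, without continuity of $\sigma^2$ or $\phi$. We show that if $\phi$ and its support are unknown, no estimator is consistent for all distributions with $Y$ bounded and $\phi$ bounded away from zero on its support.

We then find what knowledge of $\phi$ is worth in the minimax sense. Let $X$ range over a $d$-dimensional cube, let $v$ be Hölder of order $\gamma$, and let $\mu$ be smoother. Let $\sigma^2$ and $\phi$ be bounded away from zero and infinity but possibly discontinuous. Suppose $\varepsilon/\sigma(X)$ is independent of $X$ and has a known density with finite fourth moment and Fisher information. For known $\phi$ the rate is $n^{-\gamma/(2\gamma+d)}$. For unknown $\phi$ we determine the rate for every such density. The loss is always a factor $n^{o(1)}$. It is bounded exactly when one disturbance yields an unbiased estimate of $1/\sigma^2$ with bounded variance. For normal disturbances $n$ must be replaced by $n/(\log n)^{3/2}$, and for Laplace disturbances by $n/(\log n)^3$.

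## 1. INTRODUCTION

Consider $n$ independent copies of a random vector $(Y,X)$ in $\mathbb R^1\times\mathbb R^d$, and write $Y=\mu(X)+\varepsilon$ with $E(\varepsilon|X)=0$ and $\mathrm{var}(\varepsilon|X)=\sigma^2(X)$. Let $X$ have distribution $\lambda$ and density $\phi$. The Nadaraya–Watson estimate with kernel $K$ and bandwidth $h$ has asymptotic variance $(nh^d)^{-1}v(x)\int K^2$, where
$$v(x)=\sigma^2(x)/\phi(x).$$

Singh (1991) studied the $L_p$-norm consistency of estimates of $\mu$, $\sigma^2$ and $v$. He assumed no continuity and no form for the distribution of the disturbances. He did assume that $\lambda$ is known, and for $v$ he integrated the error over a set $A$ on which $\phi$ is $\lambda$-essentially bounded away from zero. For $\mu$ and $\sigma^2$ with bounded $Y$, knowledge of $\lambda$ is dispensable by Stone (1977). We ask whether it is dispensable for $v$, and what could replace it.

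The closest minimax results concern the numerator of $v$. Wang et al. (2008) and Shen et al. (2020) found rates for smooth $\sigma^2$ under fixed and random designs. Aronow and Lopatto (2026) and Dobriban et al. (2026) treated constant $\sigma^2$ under unknown random designs. Dividing such an estimate by a density estimate gives a rate for $v$ only if $\sigma^2$ and $\phi$ are both smooth. We know of no earlier rate or lower bound for $v$ when both are unknown and may be discontinuous.

Our first result is an example. When $\phi$ and its support are unknown, no estimator is consistent for all bounded $Y$ under Singh's condition with $A=\mathbb R^d$. For known $\phi$ and bounded $Y$ we also find exactly how far the condition on $A$ can be relaxed.

Our main result concerns classes in which $v$ and $\mu$ are smooth, while $\sigma^2$ and $\phi$ need not be continuous. Neither $\sigma^2$ nor $\phi$ can then be estimated uniformly well. Their ratio can be, provided the standardized disturbance has a known, regular density. The reason is the identity
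$$\int_S \frac{dx}{v(x)}=E\,\frac{1_S(X)}{\sigma^2(X)},$$
whose right side is a linear functional of the mixing measure in a scale mixture. Thus a known distribution of the disturbance can stand in for a known distribution of the regressor, and we determine the cost of the exchange up to constants.

Several tools are borrowed. The inductive construction of a bad distribution follows Devroye (1982) and Morvai et al. (1999). Rapidly varying nuisance functions are used to imitate mixtures in Robins and Ritov (1997) and Wang et al. (2008). Lemma 3.5 is a version of the duality of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). For orthogonal series in mixture problems see Roueff and Rydén (2005). The criterion in Theorem 3.3(ii) parallels that of van der Vaart (1991) for root-$n$ estimation.

Section 2 defines the classes and estimators. Section 3 states and proves four theorems, and Section 4 discusses their scope.

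## 2. NOTATIONS, DEFINITIONS AND ESTIMATORS

Fix $1\le p<\infty$. We write $|S|$ for the Lebesgue measure of $S$ and $\{y\}_B$ for the retraction of $y$ to $[-B,B]$. For an estimator $\hat v$ put
$$\|\hat v-v\|^p=\int_A E|\hat v(x)-v(x)|^p\,d\lambda(x).$$
Here $A=\mathbb R^d$, except in Theorem 3.1(ii). The estimator is *consistent* if $\|\hat v-v\|\to0$.

Let $I=[0,1]^d$. The Hölder ball $H(\gamma,L)$ consists of the functions on $I$ whose derivatives of orders $0,\dots,k=\lceil\gamma\rceil-1$ are bounded by $L$, those of order $k$ being Hölder with exponent $\gamma-k$ and constant $L$. Fix $0<a<b\le L$ and $0<\gamma<\alpha$, and put $s_0=(a+b)/2$ and $r_n=n^{-\gamma/(2\gamma+d)}$.

Call a density $q$ *regular* if it has mean zero, variance one and finite fourth moment, is absolutely continuous, and satisfies $\int(1+y^2)q'^2/q<\infty$. Put $q_s(y)=s^{-1/2}q(y/\sqrt s)$ and $Q_sf=\int fq_s$. Finite Fisher information gives the usual Hellinger bound
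$$\int\Big(\sqrt{q_s(y-e)}-\sqrt{q_{s'}(y)}\Big)^2dy\le C\big(e^2+(s-s')^2\big),\qquad s,s'\in[a,b].\tag{2.1}$$
For a signed measure $\nu$ on $[a,b]$, write $q_\nu=\int q_s\,d\nu(s)$ and $\theta(\nu)=\int s^{-1}d\nu(s)$.

**Definition.** $\mathcal P(q)$ is the class of distributions for which $X$ has a positive density $\phi$ on $I$, $Y=\mu(X)+\sigma(X)\xi$ with $\xi$ independent of $X$ and of density $q$, and
$$a\le\sigma^2\le b,\qquad a\le v\le b,\qquad v\in H(\gamma,L),\qquad \mu\in H(\alpha,L).\tag{2.2}$$

It follows that $a/b\le\phi\le b/a$. For a class $\mathcal P$ let
$$R_n(\mathcal P)=\inf_{\hat v}\sup_{\mathcal P}\|\hat v-v\|,$$
where $\hat v$ does not use $\phi$. Let $R_n^*(\mathcal P)$ be the same quantity when $\hat v$ may use $\phi$. The positive constants $c,C$ depend only on $p$ and the parameters of the class. Statements about rates are for large $n$.

The influence of $q$ is measured by
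$$\Lambda(\delta)=\inf\Big\{\sup_{a\le s\le b}Q_sf^2:\ \sup_{a\le s\le b}|Q_sf-1/s|\le\delta\Big\},\tag{2.3}$$
the infimum being over Borel functions $f$. This is the least second moment of an estimate of $1/\sigma^2$ which uses one disturbance and has bias at most $\delta$. The function $\Lambda$ is nonincreasing. Define
$$\delta_n=\inf\{\delta>0:\Lambda(\delta)<n\delta^{2+d/\gamma}\}.\tag{2.4}$$

We now describe the estimators. Given $0<\delta\le1$, put
$$h=1/\lceil\delta^{-1/\gamma}\rceil,\qquad \ell=n\delta^{2+d/\gamma},\tag{2.5}$$
so that $nh^d\asymp\ell/\delta^2$. Divide $I$ into cubes of side $h$. Let $K_h(x,u)$ be the kernel of the orthogonal projection, under Lebesgue measure, onto piecewise polynomials of degree less than $\gamma$. It is bounded by $Ch^{-d}$ and vanishes unless $x$ and $u$ share a cube. It reproduces members of $H(\gamma,C)$ with error $O(h^\gamma)$.

From the first half of the sample compute the estimate $\tilde\mu$ of Lemma 3.1, with a fixed $\rho>\gamma/(2\gamma+d)$. This is possible since $\alpha>\gamma$. On the second half, of size $n'$, form $\tilde\varepsilon_j=Y_j-\tilde\mu(X_j)$ and
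$$T(x)=\frac1{n'}\sum_jK_h(x,X_j)W_j.\tag{2.6}$$

*If $\phi$ is known,* take $\delta=r_n$ and $W_j=\{\tilde\varepsilon_j^2\}_{1/\delta}/\phi^2(X_j)$. Let $\hat v^*$ be the retraction of $T$ to $[a,b]$.

*If $\phi$ is unknown,* take $\delta=2\delta_n$. By (2.4) there is an $f$ with $|Q_sf-1/s|\le\delta$ and $Q_sf^2\le\ell$ on $[a,b]$. Take $W_j=\{f(\tilde\varepsilon_j)\}_{\ell/\delta}$. Let $1/\hat v$ be the retraction of $T$ to $[1/b,1/a]$.

## 3. THE L_p-NORM LOWER BOUNDS AND RATES

Theorem 3.1 concerns consistency at each fixed distribution. Theorems 3.2 and 3.3 give the minimax rates. Theorem 3.4 shows that the assumptions on $q$ and $\mu$ cannot simply be omitted.

**Theorem 3.1.** (i) *Let $Y=\pm1$ with equal probabilities, independently of $X$. No estimator which does not use $\phi$ is consistent for all densities $\phi\le1$ that vanish outside $[0,2]^d$ and take finitely many values.*

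(ii) *Let $\phi$ be any known density and $A$ any Borel set. An estimator consistent for all distributions with $|Y|\le1$ and $\int_Av^pd\lambda<\infty$ exists if and only if $\int_A\phi^{-p}d\lambda<\infty$.*

Every density in (i) satisfies both Singh's condition and the condition in (ii) with $A=\mathbb R^d$.

**Theorem 3.2.** *For every regular $q$,*
$$R_n^*(\mathcal P(q))\asymp r_n\qquad\text{and}\qquad R_n(\mathcal P(q))\asymp\delta_n .$$
*The rates are attained by $\hat v^*$ and $\hat v$ respectively.*

**Theorem 3.3.** *Let $q$ be regular and $R_n=R_n(\mathcal P(q))$.*

(i) *We have $cr_n\le R_n\le r_n\exp(C\log n/\log\log n)$.*

(ii) *If some $f$ satisfies $Q_sf=1/s$ on $[a,b]$ and $\sup_{a\le s\le b}Q_sf^2<\infty$, then $R_n\asymp r_n$. Otherwise $R_n/r_n\to\infty$.*

(iii) *If $q(y)$ is proportional to $\exp(-c_\tau|y|^\tau)$ with $\tau\ge1$, then*
$$R_n\asymp\Big(\frac{(\log n)^{3/\tau}}n\Big)^{\gamma/(2\gamma+d)}.$$

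(iv) *For any $\beta,L'>0$, the subclass $\mathcal P'$ of $\mathcal P(q)$ on which $\phi\in H(\beta,L')$ has $R_n(\mathcal P')=O(r_n)$.*

**Theorem 3.4.** *Let $q$ be the standard normal density. Then $R_n^*(\mathcal P)\to0$ and $\inf_nR_n(\mathcal P)>0$ for each of the following classes.*

(i) *$\mathcal P=\mathcal P(q)\cup\mathcal P(\bar q)$, where $\bar q$ is $(q_a+q_b)/2$ rescaled to have variance one.*

(ii) *$\mathcal P$ is $\mathcal P(q)$ with the condition on $\mu$ replaced by measurability and $|\mu|\le B$, for a given $B>0$.*

The proofs rest on six lemmas.

**Lemma 3.1.** *Suppose $a/b\le\phi\le b/a$ on $I$, $m(x)=E(Z|X=x)$ lies in $H(\alpha',C)$, and $\mathrm{var}(Z|X)\le C$. For each $0<\rho<\alpha'/(2\alpha'+d)$ there is a uniformly bounded estimate $\tilde m$, not using $\phi$, such that*
$$\sup_xE|\tilde m(x)-m(x)|^r\le C_rn^{-r\rho}\qquad\text{for all }r\ge1 .$$

**Proof.** This is the median-of-blocks form of local polynomial estimation. Split the sample into $\lceil\log^2n\rceil$ blocks of size $N\asymp n/\log^2n$. In each block fit polynomials of degree less than $\alpha'$ by least squares on cubes of side comparable to $N^{-1/(2\alpha'+d)}$.

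Rescale the cube containing $x$ to unit size. The expected normalized Gram matrix has eigenvalues bounded away from zero and infinity, because $\phi$ is so bounded. Apply Chebyshev's inequality to the Gram matrix and to the noise terms, and Taylor's theorem to $m$. With probability at least $3/4$, the fit at $x$ errs by at most $CN^{-\alpha'/(2\alpha'+d)}$.

By Hoeffding's inequality, the median of the fits violates this bound with probability at most $\exp(-(\log n)^2/8)$. Its retraction to $[-C,C]$ is the required estimate. □

**Lemma 3.2.** *Let $g\in H(\gamma,C)$. Suppose that, given the first half of the sample, the pairs $(W_j,X_j)$ in (2.6) are independent copies of $(W,X)$, where*
$$|W|\le C\ell/\delta,\qquad|\phi(u)E(W|X=u)-g(u)|\le\delta D(u),\qquad E(W^2|X=u)\le\ell D(u).$$
*Suppose $D\ge1$ depends only on the first half and $\sup_uED(u)^r\le C_r$ for all $r$. Then $\sup_xE|T(x)-g(x)|^p\le C\delta^p$.*

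**Proof.** We may take $p\ge2$. Let $\bar D$ be the average of $D$ over the cube containing $x$, and put $N=nh^d\asymp\ell/\delta^2$. The conditional bias of $T(x)$ is at most $C\delta\bar D$. By Rosenthal's inequality, its conditional centred $p$th absolute moment is at most
$$C(\ell\bar D/N)^{p/2}+CN^{1-p}(\ell/\delta)^{p-2}\ell\bar D\le C\delta^p\bar D^p .$$
Finally $E\bar D^p\le C$ by Jensen's inequality. □

**Lemma 3.3.** *Let $q$ be regular. For small $\delta$,*
$$c\le\Lambda(\delta)\le\exp\{C\log(1/\delta)/\log\log(1/\delta)\}.$$
*Consequently*
$$cr_n\le\delta_n\le r_n\exp(C\log n/\log\log n).\tag{3.1}$$
*Moreover, $\Lambda$ is bounded if and only if a function $f$ as in Theorem 3.3(ii) exists.*

**Proof.** For $\delta<1/a$, Jensen's inequality gives $\Lambda(\delta)\ge(1/a-\delta)^2$.

For the upper bound put $t=s^{1/k}$, so that $1/s=t^{-k}$. The Taylor polynomial of $t^{-k}$ of degree $k$ about $t=1$ is
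$$\Pi_k(t)=\sum_{j=0}^k\binom{k+j-1}j(1-t)^j=\sum_{i=0}^k\pi_it^i .$$
Since $\binom{k+j-1}{j}\le2^{k+j}$, we have $\sum|\pi_i|\le2\cdot8^k$. Define
$$f_k(y)=\sum_{i=0}^k\pi_i\,|y|^{2i/k}\big/E|\xi|^{2i/k}.$$
Each denominator is at least $E\min(1,\xi^2)>0$. Hence, for all $s>0$,
$$Q_sf_k=\Pi_k(s^{1/k}),\qquad|f_k(y)|\le C8^k(1+y^2).\tag{3.2}$$
On $[a,b]$ we have $|1-t|\le C/k$. For large $k$ the bias of $f_k$ is therefore at most $2^k\sum_{j>k}(2C/k)^j\le(C'/k)^k$. This is below $\delta$ for some $k\le C\log(1/\delta)/\log\log(1/\delta)$, while $Q_sf_k^2\le C64^k$. The bound on $\Lambda$ follows, and (2.4) gives (3.1).

An unbiased $f$ with bounded second moments clearly bounds $\Lambda$. Conversely, let $g_j$ have bias at most $1/j$ and $\sup_sQ_sg_j^2\le C$. Put $\bar Q=\sum2^{-i}Q_{s_i}$ with $(s_i)$ dense in $[a,b]$. It dominates every $Q_s$, since $s\mapsto q_s$ is continuous in $L_1$.

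By weak compactness in $L_2(\bar Q)$ and Mazur's lemma, a sequence of convex combinations of the tails of $(g_j)$ converges $\bar Q$-a.e. to some $f$. Fatou's lemma gives $Q_sf^2\le C$, and uniform integrability gives $Q_sf=1/s$. □

**Lemma 3.4.** *For $q$ as in Theorem 3.3(iii), $\Lambda(\delta)\asymp(\log(1/\delta))^{3/\tau}$ as $\delta\to0$.*

**Proof.** Put $\kappa=1/\tau$, $U=c_\tau|y|^\tau b^{-\tau/2}$ and $t=1-(s/b)^{\tau/2}$. Then $t$ ranges over an interval $[0,r]$ with $0<r<1$. Under $Q_b$ the variable $U$ is gamma with shape $\kappa$. The generating function of the Laguerre polynomials $L_j=L_j^{(\kappa-1)}(U)$ gives
$$q_s/q_b=(1-t)^{-\kappa}e^{-Ut/(1-t)}=\sum_{j\ge0}t^jL_j .$$
In particular $q_s/q_b\le\sqrt{b/a}$. The $L_j$ are orthogonal under $Q_b$, with
$$N_j=Q_bL_j^2=\binom{j+\kappa-1}j\asymp(j+1)^{\kappa-1}.$$
For $f\in L_2(Q_b)$ put $F_j=Q_b(fL_j)$. Then
$$Q_sf=\sum F_jt^j,\qquad\sum F_j^2/N_j\le Q_bf^2.\tag{3.3}$$
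The target is $1/s=b^{-1}(1-t)^{-2\kappa}=\sum w_jt^j$, where $w_j\asymp(j+1)^{2\kappa-1}$. Thus
$$\sum_{j\le k}w_j^2/N_j\asymp k^{3\kappa}.\tag{3.4}$$

For the upper bound take $f=\sum_{j\le k}w_jL_j/N_j$. Its bias is at most $\sum_{j>k}w_jr^j$, which is below $\delta$ for $k=\lceil C\log(1/\delta)\rceil$. By (3.4) and the bound on $q_s/q_b$, we have $\sup_sQ_sf^2\le Ck^{3\kappa}$.

For the lower bound take any $f$ with bias at most $\delta$ and $Q_bf^2\le2\Lambda(\delta)$. By (3.3), the function $\Psi(z)=\sum(F_j-w_j)z^j$ is analytic in the unit disc. It is bounded by $\delta$ on $[0,r]$, and by $M=C(1+\Lambda(\delta)^{1/2})$ on $|z|\le(1+r)/2$.

Slit this last disc along $[0,r]$. The harmonic measure of the slit is at least some $\eta>0$ on $|z|=r$. The two-constants theorem therefore gives $|\Psi|\le\delta^\eta M$ on that circle. By the upper bound already proved, $\delta^\eta M\le\delta^{\eta/2}$ for small $\delta$. Cauchy's inequalities now yield
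$$|F_j-w_j|\le\delta^{\eta/2}r^{-j}\le w_j/2\qquad\text{for }j\le c\log(1/\delta).$$
The lower bound follows from (3.3) and (3.4). □

**Lemma 3.5.** *Let $\delta>0$ and $\Lambda(\delta)>\ell>0$. There are a probability measure $G$ and a signed measure $\nu$, both finitely supported in $[a,b]$, such that*
$$G\{s_0\}\ge\tfrac13,\qquad|\nu|\le3G,\qquad\theta(\nu)=\delta,\qquad\int q_\nu^2/q_G\le12\delta^2/\ell .$$

**Proof.** Consider
$$\Phi(f;\nu_0,G_0)=\theta(\nu_0)-\int fq_{\nu_0}+\frac\delta\ell\int f^2q_{G_0}.$$
Here $f$ ranges over the weak-star compact ball $|f|\le\ell/(2\delta)$ of $L_\infty(\mathbb R)$. The measures are finitely supported, $\nu_0$ has total variation at most one, and $G_0$ is a probability. For every $f$, (2.3) gives
$$\sup_{\nu_0,G_0}\Phi=\sup_s|Q_sf-1/s|+\frac\delta\ell\sup_sQ_sf^2>\delta .$$
The function $\Phi$ is convex and weak-star lower semicontinuous in $f$, and affine in $(\nu_0,G_0)$. Under these conditions $\min_f\sup\Phi=\sup\min_f\Phi$ (Fan (1953)). Hence some pair $(\nu_0,G_0)$ has $\Phi>\delta$ for all $f$ in the ball.

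Let $G$ be $(G_0+|\nu_0|)/3$, completed to a probability by a mass at $s_0$. Put $\chi=\int q_{\nu_0}^2/q_G$. The function $f=\ell q_{\nu_0}/(6\delta q_G)$, with $0/0=0$, lies in the ball. Substituting it and using $q_{G_0}\le3q_G$, we get
$$\theta(\nu_0)>\delta+\ell\chi/(12\delta).$$
Take $\nu=t\nu_0$ with $t=\delta/\theta(\nu_0)<1$. Then $\theta(\nu)=\delta$ and $t^2\chi\le12t\delta^2/\ell$. □

The next lemma imitates a mixture by discontinuous $\sigma^2$ and $\phi$ while prescribing their ratio exactly.

**Lemma 3.6.** *Let $(m_i,s_i)$ be finitely many points of $\mathbb R\times[a,b]$. Let $g_i\ge0$ be continuous on $I$ with $\sum\int g_i=1$, and suppose $w=\sum g_i/s_i$ takes values in $[1/b,1/a]$. Let $\bar E$ denote expectation for a sample from the density*
$$\bar p(y,x)=\sum g_i(x)q_{s_i}(y-m_i).$$
*Let $\mathcal Q$ be the class of models $Y=\mu(X)+\sigma(X)\xi$ on $I$ in which $(\mu,\sigma^2)$ takes only the values $(m_i,s_i)$ and $v=1/w$. Then every $[a,b]$-valued estimator not using $\phi$ satisfies*
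$$\sup_{\mathcal Q}\|\hat v-v\|^p\ge\frac ab\int_I\bar E|\hat v-1/w|^p\,dx .$$

**Proof.** Divide $I$ into small equal cubes $S$. For $x\in S$ let $U_S(x)$ be the fraction of $\int_Sw$ contributed by $\{u\in S:u_1\le x_1\}$. Under the normalized measure $w\,dx$ on $S$, the variable $U_S$ is uniform.

Divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths
$$l_{S,i}=\int_Sg_i\Big/\Big(s_i\int_Sw\Big),$$
which sum to one. Draw independent uniform phases $\vartheta_S$. When $U_S(x)+\vartheta_S$ falls in the $i$th arc, put
$$\mu(x)=m_i,\qquad\sigma^2(x)=s_i,\qquad\phi(x)=s_iw(x).$$
For every choice of phases, $v=1/w$ and $\int_S\phi=\sum_i\int_Sg_i$. So $\phi$ is a density, and the model lies in $\mathcal Q$.

The joint density of $(Y,X)$, averaged over the phases, is
$$\tilde p(y,x)=\sum_i\frac{w(x)\int_Sg_i}{\int_Sw}\,q_{s_i}(y-m_i),\qquad x\in S.$$
As the cubes shrink, $\tilde p\to\bar p$ in $L_1$. Since the phases are independent, the averaged density of the whole sample equals $\tilde p^{\otimes n}$ wherever the $X_j$ occupy distinct cubes. The complementary event has probability at most $n^2\max_S\sum_i\int_Sg_i$, which tends to zero for fixed $n$.

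Hence the averaged law of the sample tends to $\bar p^{\otimes n}$ in total variation. It remains to note that $\phi\ge a/b$, and that $\int_I|\hat v-1/w|^pdx$ is a bounded function of the sample alone. □

### Proof of Theorem 3.1

(i) It suffices to take $p=1$. Here $v=1/\phi$. Suppose $\hat v_n$ is consistent for all the stated densities. We construct disjoint subsets $E_k$ of $S_1=(1,2]\times[0,1]^{d-1}$ and increasing integers $n_k$, starting from $n_0=1$.

At step $k$ let $S_k=S_1\setminus\bigcup_{j<k}E_j$. Choose $t_k\le2^{-k}/(10n_{k-1})$ with $1/t_k$ a positive integer. The set $E_k$ will have measure $t_k|S_k|$, so that $|S_k|\ge0.9$ throughout. Put
$$J_k=\Big[\sum_{j\le k}t_j|S_j|,\,1\Big]\times[0,1]^{d-1}.$$
Consider the density equal to $1$ on $J_k\cup\bigcup_{j<k}E_j$, to $t_k$ on $S_k$, and to $0$ elsewhere. Let $X_0$ be uniform on $S_k$ and independent of the sample. By consistency, for some $n_k>n_{k-1}$ the event
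$$\mathcal E_k=\{\hat v_{n_k}(X_0)\ge1/(2t_k)\}$$
has probability above $0.9$.

Split $S_k$ into $M$ cells of equal measure, and each cell into $1/t_k$ parts of equal measure. Keep one part of each cell, chosen uniformly and independently, and call their union $E_k$. Now sample from the indicator density $\phi_k$ of $J_k\cup\bigcup_{j\le k}E_j$, and take $X_0$ uniform on $E_k$.

Averaged over $E_k$, the joint density of $X_0,\dots,X_{n_k}$ agrees with the former one unless two points share a cell. That event has probability at most $(n_k+1)^2/M$. So we can fix $M$ and $E_k$ for which $\mathcal E_k$ has probability above $0.8$.

The $\phi_k$ converge in $L_1$ to the indicator $\phi$ of a set of measure one containing every $E_k$. Their total variation distance from $\phi$ is at most $\sum_{j>k}t_j\le1/(10n_k)$. Thus $\mathcal E_k$ has probability above $0.7$ when the sample comes from $\phi$. But now $v=1$ a.e. $\lambda$, so for every $k$,
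$$\|\hat v_{n_k}-v\|\ge0.7\,t_k|S_k|\Big(\frac1{2t_k}-1\Big)>\frac14 .$$
This contradicts consistency at $\phi$.

(ii) Suppose $\int_A\phi^{-p}d\lambda<\infty$. Stone (1977) gives regression estimates which are $L_1(\lambda)$-consistent in mean whenever the response is integrable. Applied to $Y$ and $Y^2$ and retracted, they yield $\hat\sigma^2\in[0,1]$ with $\int E|\hat\sigma^2-\sigma^2|d\lambda\to0$. Then $\hat\sigma^2/\phi$ is consistent by dominated convergence.

Suppose the integral is infinite and $\hat v_n$ is consistent. The integral is then infinite over $A\cap\{\phi<t\}$ for every $t>0$. At step $k$ we can therefore choose $S_k\subset A$, disjoint from the earlier sets, with
$$\int_{S_k}\phi^{-p}d\lambda=1,\qquad\lambda(S_k)\le2^{-k}/(10n_{k-1}).$$
Let $Y$ be an already chosen $\pm1$-valued function of $X$ on the earlier sets, a fair random sign on $S_k$, and zero elsewhere. Then $v=1_{S_k}/\phi$. For some $n_k>n_{k-1}$, the event $\int_{S_k}|\hat v_{n_k}|^pd\lambda\ge2^{-p}$ has probability above $0.9$.

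Split $S_k$ into many cells of equal $\lambda$-measure, and give $Y$ one independent random sign on each cell. As in (i), some fixed choice of signs keeps the probability above $0.8$, and the later steps leave it above $0.7$. In the limiting distribution $Y$ is a function of $X$, so $v=0$. Yet $\|\hat v_{n_k}\|^p\ge0.7\cdot2^{-p}$ for all $k$, a contradiction. □

### Proof of Theorem 3.2

Write $e=\mu-\tilde\mu$, a uniformly bounded function.

*Upper bound, $\phi$ known.* Here $\ell=1$. Given the first half of the sample, $E(\tilde\varepsilon^2|X)=\sigma^2+e^2$ and $E(\tilde\varepsilon^4|X)\le C$. Retraction at $1/\delta$ changes the former by at most $C\delta$. So Lemma 3.2 applies with $g=v$ and $D=C(1+e^2/\delta)$, whose moments are bounded by Lemma 3.1. This argument uses $q$ only through its fourth moment.

*Upper bound, $\phi$ unknown.* Fix $u$ and put $s=\sigma^2(u)$, $M=\ell/\delta$ and $\bar f=\{f\}_M$. Then $Q_s|f-\bar f|\le\ell/M=\delta$. Let
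$$\Delta(y)=\sqrt{q_s(y-e(u))}-\sqrt{q_s(y)},\qquad z^2=\ell\delta^{-2}\int\Delta^2 .$$
Given the first half and $X=u$, the density of $\tilde\varepsilon$ is $(\sqrt{q_s}+\Delta)^2$. The Cauchy–Schwarz inequality gives
$$|E(W|X=u)-Q_sf|\le\delta(1+2z+z^2),\qquad E(W^2|X=u)\le2\ell(1+z^2).\tag{3.5}$$
By (2.1) and (3.1),
$$z^2\le Cn\delta^{d/\gamma}e(u)^2\le n^{2\gamma/(2\gamma+d)+o(1)}e(u)^2 .$$
Since $\rho>\gamma/(2\gamma+d)$, Lemma 3.1 bounds every moment of $z$ uniformly in $u$. Also $|Q_sf-1/s|\le\delta$ and $\phi(u)/s=1/v(u)$. So Lemma 3.2 applies with $g=1/v\in H(\gamma,C)$ and $D=C(1+z^2)$. As $|\hat v-v|\le b^2|T-1/v|$, we obtain $\|\hat v-v\|\le C\delta_n$.

*Lower bound, $\phi$ unknown.* We may assume that the estimator takes values in $[a,b]$. Put $\delta=\delta_n/2$, with $h$ and $\ell$ as in (2.5). By (2.4), $\Lambda(\delta)\ge\Lambda(3\delta_n/4)>\ell$. Take $G$ and $\nu$ from Lemma 3.5.

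Fix a nonzero smooth $\psi$ compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $x_S$ be the lower corner of the cube $S$ of side $h$. For signs $\omega=(\omega_S)$ and a small constant $c_0\le1/6$, put
$$\zeta_\omega(x)=c_0\sum_S\omega_S\psi\Big(\frac{x-x_S}h\Big).$$
Apply Lemma 3.6 with $m_i=0$ and $g_i=G\{s_i\}+\zeta_\omega\nu\{s_i\}\ge0$, where the $s_i$ are the atoms of $G$. Then
$$\bar p_\omega(y,x)=q_G(y)+\zeta_\omega(x)q_\nu(y)\ge q_G(y)/2,\qquad w_\omega=\theta(G)+\delta\zeta_\omega .$$
Since $G\{s_0\}\ge1/3$, the number $\theta(G)$ lies in a fixed compact subinterval of $(1/b,1/a)$. Also $\delta\asymp h^\gamma$. For small $c_0$, therefore, $1/w_\omega$ takes values in $[a,b]$ and belongs to $H(\gamma,L)$. All the corresponding classes $\mathcal Q$ lie in $\mathcal P(q)$.

If $\omega$ and $\omega'$ differ in one sign, then
$$\int\big(\sqrt{\bar p_\omega}-\sqrt{\bar p_{\omega'}}\big)^2\le\int\frac{(\bar p_\omega-\bar p_{\omega'})^2}{\bar p_\omega}\le8c_0^2h^d\cdot\frac{12\delta^2}\ell\le\frac{96c_0^2}n .$$
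For small $c_0$ the two $n$-fold products are within $1/2$ in total variation. By Assouad's argument (Tsybakov (2009), Section 2.7), under uniform $\omega$ any estimate of a given sign is wrong with probability at least $1/4$.

Estimate each sign by whichever version of $1/w_\omega$ is closer to $\hat v$ in $L_p(S)$. A wrong sign implies $\int_S|\hat v-1/w_\omega|^pdx\ge ch^d\delta^p$. Summing over the $h^{-d}$ cubes and using Lemma 3.6 gives $R_n^p\ge c\delta^p$.

*Lower bound, $\phi$ known.* Take $\delta=r_n$, $\phi=1$, $\mu=0$ and $\sigma^2=v=s_0+\delta\zeta_\omega$. By (2.1), neighbouring distributions have squared Hellinger distance at most $Cc_0^2/n$. The same argument gives $R_n^*\ge cr_n$. □

### Proof of Theorem 3.3

Part (i) follows from Theorem 3.2 and (3.1). If $\Lambda$ is bounded, then $\delta_n\asymp r_n$. If it is not, then $n(2\delta_n)^{2+d/\gamma}>\Lambda(2\delta_n)\to\infty$, so $\delta_n/r_n\to\infty$. With Lemma 3.3 this proves (ii). The densities in (iii) are regular, and (iii) follows from Lemma 3.4 and (2.4).

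For (iv), note that $E(Y^2|X)=\mu^2+v\phi$ lies in a Hölder ball of order $\min(\beta,\gamma,1)$. Apply Lemma 3.1 to $Y$ and $Y^2$ on the first half of the sample. This gives $\tilde s(u)\in[a,b]$ with $E|\tilde s(u)-\sigma^2(u)|^r\le C_rn^{-r\rho'}$ for some $\rho'>0$ and all $r$.

Fix $k$ with $(k+1)\rho'>1/2$. In the definition of $\hat v$, use at $X_j=u$ the function
$$f(y)=f_k\big(y/\sqrt{\tilde s(u)}\big)\big/\tilde s(u).$$
By (3.2) and Taylor's theorem, $|Q_sf-1/s|\le C|s-\tilde s(u)|^{k+1}$ and $Q_sf^2\le\ell$ for a constant $\ell$. Take $\delta=(\ell/n)^{\gamma/(2\gamma+d)}$.

The bounds (3.5) still hold, since they were proved for each $u$ separately. Lemma 3.2 applies with $D=C(1+z^2+|\tilde s-\sigma^2|^{k+1}/\delta)$, and gives the rate $r_n$. □

### Proof of Theorem 3.4

(i) The estimator $\hat v^*$ does not use the disturbance density, so $R_n^*=O(r_n)$.

The density $\bar p=(q_a+q_b)/2$ on $\mathbb R\times I$ belongs to $\mathcal P(\bar q)$ and has $v=(a+b)/2$. The same $\bar p$ arises in Lemma 3.6 from $g_1=g_2=1/2$ and the points $(0,a)$, $(0,b)$. In that case $\mathcal Q\subset\mathcal P(q)$ and $v=2ab/(a+b)$. Call these two distinct constants $v_+$ and $v_-$. For every $[a,b]$-valued estimator,
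$$2\sup_{\mathcal P}\|\hat v-v\|^p\ge\frac ab\int_I\bar E\big(|\hat v-v_+|^p+|\hat v-v_-|^p\big)dx\ge\frac ab\,2^{1-p}|v_+-v_-|^p.\tag{3.6}$$

(ii) Let $\chi\ge0$ be smooth, nonzero and compactly supported in $(-B,B)\times(a,b)$. For small $\eta>0$, adding $\pm\eta(\partial_s+\frac12\partial_m^2)\chi$ to the uniform density on this rectangle gives two probability measures $G_\pm$.

The normal density $q_s(y-m)$ is annihilated by $\partial_s-\frac12\partial_m^2$. Integration by parts shows that $G_+$ and $G_-$ produce the same mixture, whereas
$$\int s^{-1}d(G_+-G_-)=2\eta\iint s^{-2}\chi\,dm\,ds>0 .$$
Discretize $G_\pm$ on a grid, apply Lemma 3.6 with constant $g_i$, and let the mesh tend to zero. The mixtures converge in $L_1$. Hence (3.6) holds with $1/v_\pm=\int s^{-1}dG_\pm$.

Now let $\phi$ be known. Given $X$, the variable $Z=Y/\sqrt{\phi(X)}$ is normal with bounded mean and variance $v(X)$. Fix $t>0$ and a partition of $I$ into cubes of side $h$. For $x$ in a cube $S$,
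$$\big|2t^{-2}\log E(e^{tZ}|X\in S)-v(x)\big|\le C\big(t^{-1}+h^{\min(\gamma,1)}\big).$$
By Chebyshev's inequality, the sample averages of $e^{tZ}$ over the cubes estimate these conditional expectations consistently, uniformly over $\mathcal P$. Substituting them and retracting to $[a,b]$ gives $\limsup R_n^*\le C(t^{-1}+h^{\min(\gamma,1)})$. Let $t\to\infty$ and $h\to0$. □

## 4. CONCLUDING REMARKS

Neither $\sigma^2$ nor $\phi$ has a uniformly consistent estimate over $\mathcal P(q)$ when $\phi$ is unknown. To see this, use the construction of Lemma 3.6 with the two variances $a,b$ and $g_1=g_2=1/2$. The cube probabilities do not depend on the phases, so the sample carries no information about the phases of the unoccupied cubes. These cubes fill nearly all of $I$. The rates of Theorem 3.3 therefore cannot be obtained by estimating numerator and denominator separately.

Both cases of Theorem 3.3(ii) occur. If $E\xi^{-4}<\infty$, then $f(y)=y^{-2}/E\xi^{-2}$ is unbiased, and knowledge of $\lambda$ does not improve the rate. For normal disturbances it is worth a factor of order $(\log n)^{3/2}$ in the sample size. Part (iv) shows that any Hölder continuity of $\phi$, however weak, removes this factor.

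Singh (1991) also assigns the variance factor $v$ to the regression estimate which divides by the known $\phi$. That estimate is an average of independent terms, and its factor is in fact $E(Y^2|X=x)/\phi(x)$. The lower bounds in Theorems 3.1(i), 3.2, 3.3 and 3.4(i) use $\mu=0$, so they apply to either factor.

The proof of Theorem 3.1(i) uses the fact that the set $\{\phi>0\}$ is unknown. In Theorems 3.2–3.4 that set is a known cube. Their assumption that $v$ is smooth holds, for example, when observations are allocated in proportion to a rough $\sigma^2$ so as to equalize precision. The estimators depend on the parameters of the class, and we do not claim that $\alpha>\gamma$ is the weakest usable condition on $\mu$. We do not know whether any regular density attains the upper bound in Theorem 3.3(i).
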